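# Integer Polyhedra with Small Formulations but No Small Integral Formulation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An extended formulation of a 0-1 polytope is called integral if every nonempty face of its solution set contains a point whose projection is integer. Every totally dual integral formulation with integer right-hand sides is of this kind. We construct claw-free perfect graphs on $d$ nodes, for infinitely many $d$, whose stable set polytopes have extended formulations with at most $3d$ inequalities, while every integral one has $2^{\Omega(d^{1/5})}$ inequalities. The coefficients and the number of additional variables are unrestricted. We prove a similar separation for the intersection of a graphic matroid with a partition matroid.

## 1. INTRODUCTION

Let $P\subseteq\mathbb R^d$ be a 0-1 polytope. An (extended) *formulation* of $P$ is a system

$$Ax+By\le b,\qquad Cx+Dy=g$$

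with real coefficients, whose solution set $Q$ projects onto $P$ when $y$ is deleted. Its *size* is its number of inequalities. We call it *integral* if every nonempty face of $Q$ contains a point $(x,y)$ with $x$ integer. Nothing is required of $y$. When $Q$ is a polytope, this says that every vertex of $Q$ projects to a vertex of $P$.

A rational system is *totally dual integral* (TDI) if every integer objective function that has a maximum also has an integer optimal dual solution. The two notions are connected as follows.

THEOREM 1.1 (Edmonds and Giles [6]; Giles and Pulleyblank [9]). *A rational polyhedron has an integer point in every nonempty face if and only if it is the solution set of a TDI system with integer right-hand sides.*

Giles and Pulleyblank went on to ask how small such a system can be. They named three families for which a minimal linear system is already TDI: matchings, polymatroid intersections, and stable sets of perfect graphs. Schrijver [18] determined the minimal system for full-dimensional polyhedra and integer matrices, in the original variables.

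For all three families these systems can be exponentially large. Additional variables do not remove this difficulty for matchings (Rothvoss [17]), but they help with the other two. Every perfect graph on $d$ nodes has a formulation of size $d^{O(\log d)}$ (Yannakakis [19]). The intersection of a graphic and a partition matroid has one of polynomial size, by results of Edmonds [5] and Martin [13]. It is natural to hope that a small formulation can always be made TDI, or at least integral, at moderate cost.

We show that this fails in both families. In Sec. 3 we give claw-free perfect graphs on $d$ nodes that have formulations of size at most $3d$, and whose integral formulations all have size $2^{\Omega(d^{1/5})}$. In Sec. 4 we treat rainbow spanning trees on $t$ nodes, for which the corresponding bounds are $O(t^3)$ and $2^{\Omega(t^{1/17})}$. In Sec. 5 we draw the consequences for total dual integrality.

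The closest earlier work is that of Pashkovich and Weltge [16] on *hidden vertices*, which are vertices of $Q$ that do not project to vertices of $P$. They showed that for certain polytopes, including generic heptagons, every extension of minimum size has hidden vertices. In the other direction, Oelze, Vandaele and Weltge [15] found that every 0-1 polytope of dimension at most four has a minimum extension that is again a 0-1 polytope. Exponential lower bounds are known for extensions of a prescribed type, such as uncapacitated flow polyhedra [8] and simple polytopes [11]. We know of no earlier superpolynomial gap between arbitrary and integral formulations. General lower bounds such as those of [7, 17] cannot give one directly, since they apply to all formulations alike.

Our method is set out in Sec. 2. We show that a small system implying $\sum_c|h_c|\le f$ must have affine functions that bound the terms $h_c$ separately. In an integral formulation these functions serve as penalties for imposing further equations on the integer points. With suitable equations, the formulation yields a close approximation of the matching polytope, which is known to require exponential size.

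## 2. AFFINE FUNCTIONS ON POLYHEDRA WITH FEW FACETS

Throughout, $Q$ is a nonempty polyhedron defined by equations and by $r$ inequalities $s_1\ge0,\dots,s_r\ge0$. We put

$$s_0=1,\qquad L=2\ln(2r+2),\qquad [n]=\{1,\dots,n\}.$$

By Farkas' lemma, an affine function that is nonnegative on $Q$ agrees on $Q$ with a nonnegative combination of $s_0,\dots,s_r$.

THEOREM 2.1. *Let $f,h_1,\dots,h_n$ be affine functions such that $\sum_c|h_c|\le f$ on $Q$. Then there are affine functions $\varphi_1,\dots,\varphi_n$ such that, on $Q$,*

$$\varphi_c\ge0,\qquad h_c^2\le f\varphi_c\quad(c\in[n]),\qquad \sum_c\varphi_c\le Lf .$$

*Proof.* For each $\sigma\in\{-1,1\}^n$ choose numbers $u_k(\sigma)\ge0$ such that, on $Q$,

$$f+\sum_c\sigma_ch_c=\sum_{k=0}^r u_k(\sigma)s_k. \tag{2.1}$$

Define $w_k\ge0$ and $m_k=(m_{kc})\in\mathbb R^n$ by

$$w_k=2^{-n}\sum_\sigma u_k(\sigma),\qquad w_km_k=2^{-n}\sum_\sigma u_k(\sigma)\,\sigma,$$

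with $m_k=0$ if $w_k=0$. Average (2.1) over $\sigma$, first as it stands and then after multiplication by $\sigma_c$. This gives

$$f=\sum_k w_ks_k,\qquad h_c=\sum_k w_km_{kc}s_k .$$

Let

$$\varphi_c=\sum_k w_km_{kc}^2s_k .$$

Then $\varphi_c\ge0$ on $Q$, and $h_c^2\le f\varphi_c$ by the Cauchy–Schwarz inequality.

To bound the sum, fix $q\in Q$. If $f(q)=0$, then every $w_ks_k(q)$ vanishes, and so does every $\varphi_c(q)$. Otherwise choose a pair $(k,\sigma)$ at random, with probability

$$2^{-n}u_k(\sigma)s_k(q)/f(q).$$

These numbers sum to 1. Each is at most $2\cdot2^{-n}$, because the left side of (2.1) is at most $2f$. The index $k$ has probability $w_ks_k(q)/f(q)$, and the conditional mean of $\sigma$ given $k$ is $m_k$. Hence

$$\mathbb E\langle m_k,\sigma\rangle=\mathbb E\|m_k\|^2=\sum_c\varphi_c(q)/f(q).$$

By Jensen's inequality and the bound $\cosh z\le e^{z^2/2}$,

$$\begin{aligned}
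\exp\Big(\frac{\sum_c\varphi_c(q)}{2f(q)}\Big)
&\le \mathbb E\exp\big(\langle m_k,\sigma\rangle-\tfrac12\|m_k\|^2\big)\\
&\le 2\sum_{k=0}^r e^{-\|m_k\|^2/2}\prod_c\cosh m_{kc}\ \le\ 2(r+1).
\end{aligned}$$

Taking logarithms completes the proof. ■

The last estimate is a form of Chang's inequality (see [10]). It says that the average of the $\varphi_c$ is small when $n$ is much larger than $\log r$, and we shall exploit this by choosing $c$ at random. The idea of combining such an estimate with a random embedding of a small problem in a large one comes from Chan, Lee, Raghavendra and Steurer [3].

Let $N$ be even, and let $E$ be the edge set of the complete graph on $[N]$. For $U\subseteq[N]$, let $\delta(U)$ be the set of edges with exactly one end in $U$. Every perfect matching $M\subseteq E$ satisfies

$$|U|-2\,|\{e\in M:e\subseteq U\}|=|M\cap\delta(U)|. \tag{2.2}$$

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that sum to it. We use the following strengthening of Rothvoss's theorem.

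THEOREM 2.2 (Braun and Pokutta [2]). *The matrix with entries $|M\cap\delta(U)|-\frac12$, indexed by the sets $U\subseteq[N]$ of odd cardinality and the perfect matchings $M$, has nonnegative rank $2^{\Omega(N)}$.*

LEMMA 2.3. *Let $\omega$ range over a nonempty finite set. Suppose that for all $\omega$, all odd sets $U$ and all perfect matchings $M$ we have affine functions $\ell_{U,\omega}$, points $q_{M,\omega}\in Q$ and numbers $\varepsilon(M,\omega)\ge0$ such that*

(a) *$\ell_{U,\omega}\ge0$ on $Q$;*

(b) *$\ell_{U,\omega}(q_{M,\omega})=|M\cap\delta(U)|-1+\varepsilon(M,\omega)$;*

(c) *for each $M$, the average of $\varepsilon(M,\omega)$ over $\omega$ is at most $\frac14$.*

*Then $r\ge2^{\Omega(N)}$.*

*Proof.* Call $\omega$ *good for $M$* if $\varepsilon(M,\omega)\le\frac12$. By (c), at least half of all $\omega$ are good for any given $M$. There are fewer than $2^{N^2}$ perfect matchings. So with positive probability, $N^2$ independent random choices of $\omega$ include a good one for every $M$. Fix such a set $Z$ of choices, and for each $M$ fix a good $\omega(M)\in Z$.

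By (a) we can write $\ell_{U,\omega}=\sum_k u_k(U,\omega)s_k$ on $Q$, with $u_k(U,\omega)\ge0$. Let $v_k(M,\omega)$ be $s_k(q_{M,\omega})$ if $\omega=\omega(M)$, and 0 otherwise. By (b),

$$|M\cap\delta(U)|-\tfrac12=\sum_{\omega\in Z}\sum_{k=0}^r u_k(U,\omega)\,v_k(M,\omega)+\Big(\tfrac12-\varepsilon(M,\omega(M))\Big).$$

Thus the matrix of Theorem 2.2 has nonnegative rank at most $N^2(r+1)+1$. ■

Integrality will be used only to verify (a), by way of the next lemma.

LEMMA 2.4. *Let $Q$ be the solution set of an integral formulation, and let $\ell$ be an affine function that is bounded below on $Q$. If $\ell\ge0$ at all points of $Q$ with $x$ integer, then $\ell\ge0$ on $Q$.*

*Proof.* The points that minimize $\ell$ form a nonempty face, and this face contains a point with $x$ integer. ■

## 3. STABLE SETS IN PERFECT GRAPHS

Let $N$ be even and let $n=N^3$. The graph $G_N$ has a node $(i,j,c)$ for all distinct $i,j\in[N]$ and all $c\in[n]$. Thus it has $d=N^4(N-1)$ nodes. Its edges are of two kinds:

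(i) any two nodes with the same first coordinate are adjacent;

(ii) $(i,j,c)$ is adjacent to $(j,i,c')$ whenever $c\ne c'$.

We call the nonadjacent nodes $(i,j,c)$ and $(j,i,c)$ *twins*. For $e=\{i,j\}\in E$, the *block* of $e$ consists of the $2n$ nodes $(i,j,c)$ and $(j,i,c)$. A stable set meets a block in no node, in one node, or in a pair of twins. The graph is an instance of the augmentation of line graphs described by Maffray and Reed [12]. Let $P_N$ be its stable set polytope.

THEOREM 3.1. *The graph $G_N$ is claw-free and perfect, and $P_N$ has a formulation of size at most $3d$. Every integral formulation of $P_N$ has size $2^{\Omega(N)}=2^{\Omega(d^{1/5})}$.*

We first describe $P_N$.

LEMMA 3.2. *$P_N$ is the set of all $x\ge0$ such that*

$$\sum_{j,c}x_{ijc}\le1\quad(i\in[N]),\qquad \sum_c\max(x_{ijc},x_{jic})\le1\quad(\{i,j\}\in E). \tag{3.1}$$

*Proof.* These conditions define a convex set containing the incidence vectors of all stable sets. Conversely, let $x\ge0$ satisfy (3.1). We construct a random stable set whose incidence vector has mean $x$.

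Put $p_{ij}=\sum_cx_{ijc}$. For $e=\{i,j\}$ put $o_e=\max(0,p_{ij}+p_{ji}-1)$. By (3.1) we have $o_e\le\sum_c\min(x_{ijc},x_{jic})$. So there are numbers $z_{ec}$ with

$$0\le z_{ec}\le\min(x_{ijc},x_{jic}),\qquad \sum_cz_{ec}=o_e .$$

The vector $p$ is a solution of

$$\xi\ge0,\qquad\sum_j\xi_{ij}\le1,\qquad \lfloor p_{ij}+p_{ji}\rfloor\le\xi_{ij}+\xi_{ji}\le\lceil p_{ij}+p_{ji}\rceil .$$

These are degree constraints in a bipartite graph with sides $[N]$ and $E$. By total unimodularity, $p$ is the mean of a random 0-1 solution $\xi$. The last constraints imply that $\xi_{ij}=\xi_{ji}=1$ with probability exactly $o_e$.

Given $\xi$, treat each block as follows.

- If $\xi_{ij}=\xi_{ji}=1$, choose $c$ with probability $z_{ec}/o_e$, and take the twins $(i,j,c)$ and $(j,i,c)$.
- If $\xi_{ij}=1$ and $\xi_{ji}=0$, choose $c$ with probability $(x_{ijc}-z_{ec})/(p_{ij}-o_e)$, and take $(i,j,c)$.
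- If $\xi_{ij}=\xi_{ji}=0$, take nothing.

A denominator vanishes only when its case has probability zero. The resulting set is stable, and it contains $(i,j,c)$ with probability $x_{ijc}$. ■

*Proof of Theorem 3.1.* The neighbors of each node are covered by two cliques, so $G_N$ is claw-free. When the maxima are expanded, (3.1) becomes a system of clique inequalities. Hence $G_N$ is perfect, by Lemma 3.2 and Chvátal's theorem [4]. To obtain a small formulation, replace $\max(x_{ijc},x_{jic})$ by a new variable that is at least $x_{ijc}$ and at least $x_{jic}$. The size is then $2d+N+\binom N2\le3d$.

Now let $Q$ be given by an integral formulation of size $r$. If $L>N/4$, then $r\ge2^{\Omega(N)}$ and we are done. So assume $L\le N/4$.

For $e=\{i,j\}$ with $i<j$, let

$$h_{ec}=x_{ijc}-x_{jic},\qquad f_e=2-\sum_c(x_{ijc}+x_{jic}).$$

The second condition of (3.1) says exactly that $\sum_c|h_{ec}|\le f_e$. Let $\varphi_{e1},\dots,\varphi_{en}$ be the functions given by Theorem 2.1.

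At a point of $Q$ with $x$ integer, $x$ is the incidence vector of a stable set. If $h_{ec}\neq0$ there, then this set meets the block of $e$ in exactly one node, so $f_e=1$ and $h_{ec}^2=1$. Therefore

$$\varphi_{ec}\ge1\quad\text{at every point of $Q$ with $x$ integer and } h_{ec}\ne0. \tag{3.2}$$

We apply Lemma 2.3, with $\omega=(\omega_e:e\in E)$ ranging over $[n]^E$. For an odd set $U$, define

$$\ell_{U,\omega}=|U|-1-\sum_{e=\{i,j\}\subseteq U}\big(x_{ij\omega_e}+x_{ji\omega_e}\big)+\sum_{e\in E}\varphi_{e\omega_e}.$$

This function is bounded below on $Q$, since $x$ is bounded and each $\varphi_{ec}$ is nonnegative. Consider a point of $Q$ with $x$ integer. The first sum is at most $|U|$, because a stable set has at most one node with any given first coordinate. If all $h_{e\omega_e}$ vanish, then that sum is even, and hence at most $|U|-1$. Otherwise the second sum is at least 1, by (3.2). In both cases $\ell_{U,\omega}\ge0$. By Lemma 2.4, condition (a) holds.

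For each stable set $S$, fix once and for all a point $q(S)\in Q$ that projects to its incidence vector. For a perfect matching $M$, let $S(M,\omega)$ consist of the twins $(i,j,\omega_e)$ and $(j,i,\omega_e)$ for all $e=\{i,j\}\in M$. This set is stable. Put

$$q_{M,\omega}=q(S(M,\omega)),\qquad \varepsilon(M,\omega)=\sum_{e\in E}\varphi_{e\omega_e}(q_{M,\omega}).$$

Then (b) follows from (2.2).

To prove (c), fix $M$ and $e$. If $e\in M$, then $f_e(q_{M,\omega})=0$, so every $\varphi_{ec}$ vanishes at $q_{M,\omega}$. If $e\notin M$, then $f_e(q_{M,\omega})=2$, and *the point $q_{M,\omega}$ does not depend on $\omega_e$*. Holding the other coordinates of $\omega$ fixed and averaging over $\omega_e$, we obtain

$$\frac1n\sum_c\varphi_{ec}(q_{M,\omega})\le\frac{2L}{n}.$$

So the average of $\varepsilon(M,\omega)$ is at most

$$\binom N2\frac{2L}{n}\le\frac LN\le\frac14 .$$

Lemma 2.3 now gives $r\ge2^{\Omega(N)}$. ■

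For these graphs the exponent has the right order. A stable set can be chosen one block at a time, recording only which first coordinates have been used. This represents the stable sets as paths in an acyclic network with $2^{O(N)}$ arcs. The associated flow formulation is integral.

## 4. RAINBOW SPANNING TREES

Consider the multigraph with $t$ nodes and $t$ colors in which every two nodes are joined by one edge of each color. A spanning tree is *rainbow* if its edges have distinct colors. Let $R_t$ be the convex hull of the incidence vectors of the rainbow spanning trees. For a set $D$ of edges, $x(D)$ denotes the sum of $x$ over $D$.

THEOREM 4.1. *The polytope $R_t$ has a formulation of size $O(t^3)$. Every integral formulation of $R_t$ has size $2^{\Omega(t^{1/17})}$.*

We begin with the upper bound. By the matroid intersection theorem [5], $R_t$ consists of the vectors $x\ge0$ that give each color total weight at most 1 and that, after parallel edges are summed, lie in the spanning tree polytope of the complete graph. That polytope has a formulation of size $O(t^3)$ [13].

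For the lower bound we need some definitions and a lemma. Let $t$ be large, and let $N$ be the largest even number such that

$$1+wn+wn^2\le t,\qquad\text{where }\ w=2N(N-1)(N-2),\quad n=1024N^7 .$$

Then $N=\Theta(t^{1/17})$.

For every two distinct members $e,e'$ of $E$ with a common end, set aside four nodes of the multigraph. Arrange them cyclically and give them the *labels* $e,e',e,e'$, in this order. These quadruples are to be disjoint, so their union $W$ has $w$ nodes. For $v\in W$, let $v^+$ and $v^-$ be the successor and predecessor of $v$ in its quadruple. Let $\pi$ be a permutation of $W$ whose cycles are the sets of nodes with a common label. For each $e\in E$, choose a node $v_e$ with label $e$.

Choose disjoint sets $F_v$ of $n$ nodes each, for $v\in W$, such that $F_v\cap W=\{v\}$. Choose a *root* $\rho$ outside them. At least $wn^2$ nodes remain, and we call them *spare*. Name $w$ of the colors by the members of $W$, and define

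- $a_v$, the edge of color $v$ joining $v$ to $v^+$;
- $b_v$, the edge of color $\pi(v)$ joining $v$ to $\rho$;
- $D_v$, the set of all other edges joining $v$ to $v^+$ or to $\rho$.

Let $\Gamma$ be the group of all pairs consisting of a permutation of the nodes and a permutation of the colors. It acts on the rainbow spanning trees.

LEMMA 4.2. *For each perfect matching $M\subseteq E$ there is a rainbow spanning tree $T_M$ such that, for every $v\in W$:*

(i) *$T_M$ is disjoint from $D_v$, and contains $a_v$ if and only if the label of $v$ is in $M$;*

(ii) *each $u\in F_v$ is joined to $\{\rho,v^+\}$ by exactly one edge of $T_M$;*

(iii) *for each $u\in F_v$, some $\gamma\in\Gamma$ fixes $T_M$, $\rho$, $v^+$ and the set $F_v$, and maps $v$ to $u$.*

*Proof.* Call $v\in W$ *active* if its label is in $M$. If $v$ is active, then $v^+$ and $v^-$ are not.

We give every node other than $\rho$ a parent. The nodes of $F_v$ have parent $v^+$ if $v$ is active, and parent $\rho$ otherwise. If $v^-$ is active, then each node of $F_v\setminus\{v\}$ receives $n$ spare nodes as children. The remaining spare nodes have parent $\rho$. This defines a spanning tree of depth at most two.

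Join $v\in W$ to its parent by $a_v$ if $v$ is active, and by $b_v$ otherwise. These edges have distinct colors, because $\pi$ preserves labels. Give the other edges distinct unused colors. Then (i) and (ii) hold.

All nodes of $F_v$ have the same parent and the same number of children, namely $n$ if $v^-$ is active and 0 otherwise. These children are leaves. None of them is $v^+$, since $v^+\ne v^-$. Thus interchanging $v$ and $u$, together with their children, is an automorphism of the uncolored tree that fixes $\rho$, $v^+$ and the set $F_v$. As $T_M$ is rainbow, the induced permutation of its edges extends to a permutation of the colors. This proves (iii). ■

*Proof of Theorem 4.1.* Let $Q$ be given by an integral formulation of $R_t$ of size $r$. We may assume $L\le N$, since otherwise $r\ge2^{\Omega(N)}$.

Consider any triple $\tau=(p,p',F)$, where $p,p'$ are distinct nodes and $F$ is a set of $n$ other nodes. For $u\in F$, let $h_{\tau u}$ be the sum of $x$ over the edges joining $u$ to $p$ or $p'$, minus 1. For $A\subseteq F$, a tree has at most $|A|+1$ edges within $A\cup\{p,p'\}$. So $\sum_{u\in A}h_{\tau u}\le1$ on $Q$. Taking for $A$ the set where $h_{\tau u}$ is positive, we obtain

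$$\sum_{u\in F}|h_{\tau u}|\le f_\tau,\qquad\text{where }\ f_\tau=2-\sum_{u\in F}h_{\tau u}.$$

Let $\varphi_{\tau u}$ be the functions given by Theorem 2.1, and put

$$\psi_{\tau u}=\tfrac12\Big(\sqrt{n/L}\;\varphi_{\tau u}+\sqrt{L/n}\;f_\tau\Big).$$

By that theorem and the arithmetic-geometric mean inequality, on $Q$ we have

$$\psi_{\tau u}\ge|h_{\tau u}|,\qquad \frac1n\sum_{u\in F}\psi_{\tau u}\le\sqrt{L/n}\;f_\tau . \tag{4.1}$$

We apply Lemma 2.3 with $\omega$ ranging over $\Gamma$. Let $\tau_v=(\rho,v^+,F_v)$, and define

$$\ell_{U,\omega}=|U|-1-2\sum_{e\subseteq U}x(\omega a_{v_e})+2\sum_{v\in W}\Big(x(\omega D_v)+\psi_{\omega\tau_v,\,\omega v}\Big).$$

This function is bounded below on $Q$. At a point of $Q$ with $x$ integer, $x$ is the incidence vector of $\omega T$ for some rainbow spanning tree $T$. Call $v\in W$ *bad* if $T$ contains neither $a_v$ nor $b_v$. For a bad node $v$, either $T$ meets $D_v$ or $h_{\omega\tau_v,\omega v}=-1$. By (4.1), the last sum in $\ell_{U,\omega}$ is therefore at least the number $\beta$ of bad nodes.

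Let $e$ be a label carried by no bad node, and let $v$ have label $e$. If $a_{\pi(v)}\in T$, then $b_v\notin T$, since these two edges have the same color. Hence $a_v\in T$. Following the cycle of $\pi$, we see that $T$ contains $a_v$ either for all nodes $v$ with label $e$ or for none.

The labels for which the first alternative holds form a matching, because two of them with a common end would give a 4-cycle in $T$. At most $(|U|-1)/2$ of them lie within $U$. At most $\beta$ labels are carried by bad nodes, so

$$\sum_{e\subseteq U}x(\omega a_{v_e})\le\frac{|U|-1}2+\beta .$$

Thus $\ell_{U,\omega}\ge0$ at this point, and (a) follows from Lemma 2.4.

For each rainbow spanning tree $T$, fix a point $q(T)\in Q$ that projects to its incidence vector. Put

$$q_{M,\omega}=q(\omega T_M),\qquad \varepsilon(M,\omega)=2\sum_{v\in W}\psi_{\omega\tau_v,\,\omega v}(q_{M,\omega}).$$

Then (b) follows from (2.2) and Lemma 4.2(i).

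To prove (c), fix $M$, $v\in W$ and $u\in F_v$, and take $\gamma$ as in Lemma 4.2(iii). Replacing $\omega$ by $\omega\gamma$ leaves both $q_{M,\omega}$ and $\omega\tau_v$ unchanged, and turns $\omega v$ into $\omega u$. Consequently the average over $\omega$ of $\psi_{\omega\tau_v,\omega u}(q_{M,\omega})$ is the same for all $u\in F_v$.

By Lemma 4.2(ii), $f_{\omega\tau_v}(q_{M,\omega})=2$. So by (4.1) this common average is at most $2\sqrt{L/n}$. The average of $\varepsilon(M,\omega)$ is therefore at most

$$4w\sqrt{L/n}\le 8N^3\sqrt{\frac{N}{1024N^7}}=\frac14 .$$

Lemma 2.3 gives $r\ge2^{\Omega(N)}=2^{\Omega(t^{1/17})}$. ■

## 5. INTEGRAL FORMULATIONS AND TOTAL DUAL INTEGRALITY

For rational systems, the smallest TDI formulation and the smallest integral formulation have the same size. Here, as in [9], a TDI system may have a fractional matrix. For the purpose of duality, an equation is read as a pair of inequalities.

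THEOREM 5.1. *A 0-1 polytope has a TDI formulation of size $r$ with integer right-hand sides if and only if it has a rational integral formulation of size $r$.*

*Proof.* Such a TDI formulation is integral, by Theorem 1.1.

Conversely, take a rational integral formulation. Each minimal face contains a rational point with $x$ integer. After rescaling $y$, each minimal face contains an integer point. Write the system as $Hz\le b$, where $z=(x,y)$. By [9, Theorem 3.2], there is a rational $\alpha>0$ such that $\alpha Hz\le\alpha b$ is TDI. Add a variable $\lambda$, and consider the formulation

$$\alpha(Hz-\lambda b)\le0,\qquad\lambda=1,$$

in which the original equations remain equations. It has the same size, and its right-hand sides are integer.

Let $cz+c_0\lambda$ be an integer objective function that has a maximum. The maximum $\mu$ of $cz$ is an integer, and there is an integer vector $\eta\ge0$ with $\eta\alpha H=c$ and $\eta\alpha b=\mu$. Together with the integer multiplier $c_0+\mu$ for the equation $\lambda=1$, this is an optimal dual solution. ■

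COROLLARY 5.2. *Let $Q$ be a rational polyhedron with an integer point in every nonempty face, and suppose that an affine map with integer coefficients takes $Q$ onto $P_N$. Then every system defining $Q$ has $2^{\Omega(N)}$ inequalities. With $R_t$ in place of $P_N$, the bound is $2^{\Omega(t^{1/17})}$.*

*Proof.* Adding the equations of the map to such a system gives an integral formulation. ■

The corollary covers TDI systems and totally unimodular systems with integer right-hand sides, 0-1 polytopes, and the integer polyhedra that arise from dynamic programming [14]. It does not cover maps with fractional coefficients.

Integral formulations also behave differently from general ones under antiblocking. Every clique of $G_N$ either has a constant first coordinate or lies in a block. So the stable set polytope of the complement of $G_N$ is the convex hull of $N$ cubes and $\binom N2$ products of triangles. Balas's formulation of this union [1] is integral and has size $O(d)$. Thus passing from a perfect graph to its complement, which preserves the total dual integrality of the clique system, can raise the size of the smallest integral formulation from $O(d)$ to $2^{\Omega(d^{1/5})}$.

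We do not claim that the exponents $1/5$ and $1/17$ are best possible for perfect graphs and for $R_t$. Our proof of Theorem 4.1 also makes essential use of the colors. It leaves open whether the spanning tree polytope itself has an integral formulation of polynomial size.

## REFERENCES

1. E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.* 89:3–44 (1998).
2. G. Braun and S. Pokutta, The matching problem has no fully polynomial size linear programming relaxation schemes, *IEEE Trans. Inform. Theory* 61:5754–5764 (2015).
3. S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *J. ACM* 63(4), Article 34 (2016).
4. V. Chvátal, On certain polytopes associated with graphs, *J. Combinatorial Theory Ser. B* 18:138–154 (1975).
5. J. Edmonds, Submodular functions, matroids and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 69–87.
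6. J. Edmonds and F. R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* 1:185–204 (1977).
7. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* 62(2), Article 17 (2015).
8. S. Fiorini and K. Pashkovich, Uncapacitated flow-based extended formulations, *Math. Programming* 153:117–131 (2015).
9. F. R. Giles and W. R. Pulleyblank, Total dual integrality and integer polyhedra, *Linear Algebra Appl.* 25:191–196 (1979).
10. R. Impagliazzo, C. Moore and A. Russell, An entropic proof of Chang's inequality, *SIAM J. Discrete Math.* 28:173–176 (2014).
11. V. Kaibel and M. Walter, Simple extensions of polytopes, *Math. Programming* 154:381–406 (2015).
12. F. Maffray and B. A. Reed, A description of claw-free perfect graphs, *J. Combinatorial Theory Ser. B* 75:134–156 (1999).
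13. R. K. Martin, Using separation algorithms to generate mixed integer model reformulations, *Oper. Res. Lett.* 10:119–128 (1991).
14. R. K. Martin, R. L. Rardin and B. A. Campbell, Polyhedral characterization of discrete dynamic programming, *Oper. Res.* 38:127–138 (1990).
15. M. Oelze, A. Vandaele and S. Weltge, Computing the extension complexities of all 4-dimensional 0/1-polytopes, arXiv:1406.4895, 2014.
16. K. Pashkovich and S. Weltge, Hidden vertices in extensions of polytopes, *Oper. Res. Lett.* 43:161–164 (2015).
17. T. Rothvoss, The matching polytope has exponential extension complexity, *J. ACM* 64(6), Article 41 (2017).
18. A. Schrijver, On total dual integrality, *Linear Algebra Appl.* 38:27–32 (1981).
19. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43:441–466 (1991).
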